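# A Short Proof of the Sharp Solution Norm Bound for the Kernel LMS Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Pokharel and Principe base the well-posedness of the kernel least-mean-square (KLMS) algorithm on a bound for the norm of its solution. This paper derives the sharp form of that bound by expanding one square and applying the Cauchy–Schwarz inequality once. No $H^\infty$ theorem, loss bound or potential function is used. The published inequality is false for part of its stated range, already with one training sample. We prove it wherever it is true and obtain the best replacement elsewhere. In particular, it holds under the original hypotheses once its right side is multiplied by 3/2, and no smaller factor suffices. The same expansion shows that the solution depends continuously on the training data.**

***Index Terms*—Kernel methods, least mean square, solution norm, well-posedness.**

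## I. Introduction

KERNEL adaptive filters fit finitely many samples in a space that may have infinite dimension, so it is natural to ask what keeps their solutions small. Liu, Pokharel and Principe [1] argued that in the KLMS the step size does this, with no penalty term. Their main theorem [1, Th. 4.3] states that, under the $H^\infty$ stable condition,

$$\|\Omega_N\|^2<\sigma_1\eta\left(\|\Omega^o\|^2+2\eta\|\vec v\|^2\right).\tag{1}$$

Here $\Omega_N$ is the learned weight, $\eta$ is the step size and $\sigma_1$ is the largest eigenvalue of the Gram matrix. The data follow a linear model with weight $\Omega^o$ and noise $\vec v$.

The argument in [1] has three stages. It quotes the $H^\infty$ robustness theorem for the LMS, due to Hassibi, Sayed and Kailath [2] and given an elementary proof by Sayed and Rupp [3]. It deduces a bound on the energy of the prediction errors. It then converts that bound into (1). The second stage [1, eq. (56)] applies the triangle inequality to squared norms, which is invalid. The usual repair, $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, doubles the right side of (1).

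The shortest alternative known to us replaces the first two stages by the worst-case loss bound of Cesa-Bianchi, Long and Warmuth [4]; see [5] for a compact proof. That proof follows the potential $\|\Omega_n-\Omega^o\|^2$, bounds each increment by a weighted inequality, and telescopes. It yields the nonstrict form of (1) on the lower half of the step-size range. Also close are the estimates of Lin and Zhou [6] and Ying and Zhou [7, Lemma 1], who bound the iterates of related algorithms through the size of the outputs by expanding the squared norm at each step.

This paper expands the norm of the final weight directly. That expansion is not new: it is the sum of the one-step relations used in [3]–[7], with the reference vector set to zero. In matrix form, it is the symmetrization of a triangular system familiar from successive overrelaxation [8]. Our observation is that it controls the solution norm and the error energy together, so that the model need only be inserted once, at the end. This removes the intermediate theorems and gives the optimal constant.

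Because (1) is false in general (Section V-A), it cannot be proved exactly as printed. We keep all of its hypotheses and prove the strongest true inequality of its form. To our knowledge, the counterexample and the sharp constant have not appeared before.

Section II fixes the notation. Section III proves the bound and well-posedness, and is complete in itself. Section IV shows that the bound cannot be improved, Section V gives two examples, and Section VI concludes.

## II. Formulation of the Problem

### A. Kernel LMS Algorithm

Let $(u_1,y_1),\ldots,(u_N,y_N)$ be the training data. Let $\Phi$ be the feature map of a kernel into a real Hilbert space of any dimension, and write $\Phi_i=\Phi(u_i)$. With step size $\eta>0$, the KLMS computes

$$\Omega_0=0,\qquad e_i=y_i-\langle\Omega_{i-1},\Phi_i\rangle,\qquad\Omega_i=\Omega_{i-1}+\eta e_i\Phi_i.\tag{2}$$

Hence, with the Gram matrix $G=[\langle\Phi_i,\Phi_j\rangle]$,

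$$\Omega_N=\eta\sum_{i=1}^Ne_i\Phi_i,\qquad\|\Omega_N\|^2=\eta^2\,\vec e^{\,T}G\vec e.\tag{3}$$

### B. Model and Stability Condition

As in [1], $\Omega^o$ and $\vec v$ are any weight and noise vector such that

$$y_i=\langle\Omega^o,\Phi_i\rangle+v_i,\qquad i=1,\ldots,N.\tag{4}$$

Nothing statistical is assumed. Define

$$\mu=\eta\max_i\|\Phi_i\|^2,\qquad s=\eta\sigma_1,\qquad B=\|\Omega^o\|^2+2\eta\|\vec v\|^2.$$

The $H^\infty$ stable condition asks that every operator $\eta^{-1}I-\Phi_i\Phi_i^T$ be positive definite. This is the same as $\mu<1$. Inequality (1) reads $\|\Omega_N\|^2<sB$.

If $B=0$ or all the $\Phi_i$ vanish, both sides of (1) are zero. We exclude these cases throughout. Since $\sigma_1$ is at least every diagonal entry of $G$, we then have $0<\mu\le s$.

## III. Solution Norm Analysis

*Theorem 3.1:* If $\mu<1$, then

$$\|\Omega_N\|^2\le C(s,\mu)\,sB,\qquad C(s,\mu)=\frac{4s+2}{(s+2-\mu)^2}.\tag{5}$$

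*Proof:* We may assume $\vec e\ne0$. Put $E=\eta\|\vec e\|^2$ and $r=\|\Omega_N\|^2/E$. By (3), $r\le s$.

Expand the square of the sum in (3), and use $\langle\Omega_{i-1},\Phi_i\rangle=y_i-e_i$:

$$rE=\eta^2\sum_ie_i^2\|\Phi_i\|^2+2\eta\sum_ie_i\langle\Omega_{i-1},\Phi_i\rangle\le(\mu-2)E+2\eta\,\vec e^{\,T}\vec y.\tag{6}$$

By (4) and the Cauchy–Schwarz inequality for the pairs $(\Omega_N,\sqrt{\eta/2}\,\vec e)$ and $(\Omega^o,\sqrt{2\eta}\,\vec v)$,

$$\eta\,\vec e^{\,T}\vec y=\langle\Omega_N,\Omega^o\rangle+\eta\,\vec e^{\,T}\vec v\le\sqrt{(r+\tfrac12)EB}.\tag{7}$$

Together these give $(r+2-\mu)^2E\le4(r+\frac12)B$, so

$$\|\Omega_N\|^2=rE\le4B\cdot\frac{r}{r+2-\mu}\cdot\frac{r+\frac12}{r+2-\mu}.$$

Both fractions increase strictly with $r$, because $2-\mu>\frac12$. Replacing $r$ by $s$ gives (5). ∎

*Corollary 3.2:* If $\mu<1$, then

$$\|\Omega_N\|^2<\tfrac32\,\sigma_1\eta\left(\|\Omega^o\|^2+2\eta\|\vec v\|^2\right).\tag{8}$$

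If also $(s-\mu)^2>4\mu-2$, then (1) holds as printed. This includes all cases with $\mu<\frac12$ or $s\ge1+\sqrt2$.

*Proof:* Rewrite the constant as

$$C(s,\mu)=1+\frac{4\mu-2-(s-\mu)^2}{(s+2-\mu)^2}.\tag{9}$$

The numerator is less than 2 and the denominator is at least 4, so $C<\frac32$. Under the extra condition the numerator is negative, so $C<1$. ∎

Well-posedness in the sense of Hadamard means existence, uniqueness and continuous dependence on the data. Recursion (2) settles the first two. The third also follows from (6).

*Corollary 3.3:* If $\mu<1$, then

$$\|\vec e\|\le2\|\vec y\|,\qquad\|\Omega_n\|\le\sqrt\eta\,\|\vec y\|\quad(0\le n\le N).\tag{10}$$

Let $\Omega'_N$ be learned with the same step size from data $(\Phi'_i,y'_i)$ that also satisfy the stable condition. Then

$$\|\Omega'_N-\Omega_N\|\le\sqrt\eta\,\|\vec y\,'-\vec y\|+3\eta\|\vec y\|D,\qquad D^2=\sum_i\|\Phi'_i-\Phi_i\|^2.\tag{11}$$

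*Proof:* For (10), we may assume $\vec e\neq0$. By (6), $(r+1)E\le2\sqrt{\eta E}\,\|\vec y\|$, so $(r+1)^2E\le4\eta\|\vec y\|^2$. Since $(r+1)^2\ge\max(1,4r)$, we obtain (10) for $n=N$. Truncating the data gives the other values of $n$.

For (11), put $\delta_i=\Phi'_i-\Phi_i$, $\Delta_i=\Omega'_i-\Omega_i$ and $z_i=y'_i-y_i-\langle\Omega_{i-1},\delta_i\rangle$. Subtracting the two recursions gives

$$\Delta_i=(I-\eta\Phi'_i\Phi_i'^{\,T})\Delta_{i-1}+\eta z_i\Phi'_i+\eta e_i\delta_i.$$

Without its last term, this is the KLMS run on $(\Phi'_i,z_i)$. The operators in parentheses have norm at most 1. Linearity and (10) therefore give

$$\|\Delta_N\|\le\sqrt\eta\,\|\vec z\|+\eta\sum_i|e_i|\,\|\delta_i\|.$$

Again by (10), $\|\vec z\|\le\|\vec y\,'-\vec y\|+\sqrt\eta\,\|\vec y\|D$, and the last sum is at most $2\|\vec y\|D$. ∎

*Remark:* The second bound in (10) is of the type found in [6], [7]. For the Gaussian kernel $\exp(-a\|u-u'\|^2)$ we have $D^2\le2a\sum_i\|u'_i-u_i\|^2$. The solution is then locally Lipschitz in the raw data, however ill-conditioned $G$ may be.

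## IV. Sharpness of the Bound

The results of this section are not used in Section III. They show that the short argument loses nothing.

*Proposition 4.1:* Fix $0<\mu<1$ and $s\ge\mu$. The supremum of $\|\Omega_N\|^2/(sB)$ over all data and models with these parameters is $C(s,\mu)$, even if only Gaussian kernels are allowed. It is attained when $s=\mu$.

The construction is given in Appendix I. Since $C(\mu,\mu)=\mu+\frac12$, letting $\mu\to1$ shows that the factor $\frac32$ in (8) is optimal. We can also say exactly when the printed inequality is true.

*Proposition 4.2:* Fix $0<\mu<1$ and $s\ge\mu$. Inequality (1) holds for all data and models with these parameters if and only if

$$(s-\mu)^2\ge4\mu-2\quad\text{and}\quad(s,\mu)\ne(\tfrac12,\tfrac12).$$

*Proof:* By (9), the first condition means $C\le1$. Theorem 3.1 gives (1) when $C<1$, and Proposition 4.1 refutes it when $C>1$. At $(\frac12,\frac12)$ the value $C=1$ is attained, so the strict inequality (1) fails.

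It remains to show that equality in (5) forces $s=\mu$, since $C=1$ then gives $s=\mu=\frac12$. Equality in (5) requires $\vec e\ne0$, $r=s$, and equality in (6) and (7).

From $r=s$ we get $\eta G\vec e=s\vec e$. Equality in (7) gives $\Omega^o=\beta\Omega_N$ and $\vec v=\beta\vec e/2$ for some scalar $\beta$. Thus $\vec y=\beta(s+\frac12)\vec e$. At the first index with $e_i\ne0$ we have $\Omega_{i-1}=0$, so $y_i=e_i$. Hence $\vec y=\vec e$, and equality in (6) becomes $sE=\mu E$. ∎

## V. Examples

Both examples repeat a single feature vector $\phi$ of unit norm, so they can be realized with any Gaussian kernel.

### A. Failure of the Printed Bound

Take $N=1$, $\Phi_1=\phi$, $\eta=\frac34$, $\Omega^o=\phi$ and $v_1=1$. The stable condition holds, $e_1=y_1=2$, and $\Omega_1=\frac32\phi$. Therefore

$$\|\Omega_1\|^2=\frac94>\frac{15}8=\sigma_1\eta\left(\|\Omega^o\|^2+2\eta v_1^2\right).$$

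The same data violate the intermediate claim $\|\vec e\|^2<\eta^{-1}\|\Omega^o\|^2+2\|\vec v\|^2$ of [1, Th. 4.2], since $4>\frac{10}3$.

### B. Cost of Bounding the Errors Separately

Take $\Phi_i=\phi$ for all $i$, $\eta<1$, $\Omega^o=\frac\eta2\phi$ and $v_i=(-1)^{i-1}(1-\frac\eta2)$. The outputs alternate between $1$ and $\eta-1$, the weights alternate between $\eta\phi$ and $0$, and $e_i=(-1)^{i-1}$. Thus

$$\frac{\eta\|\vec e\|^2}{B}=\frac{\eta N}{\eta^2/4+2\eta N(1-\eta/2)^2}\longrightarrow\frac2{(2-\eta)^2}\qquad(N\to\infty).$$

The limit approaches 2 as $\eta\to1$. Any bound $\eta\|\vec e\|^2\le KB$ with an absolute constant $K$ therefore has $K\ge2$. So the plan of [1], which proves such a bound first and then multiplies by $s$, cannot reach the factor $\frac32$.

## VI. Discussion and Conclusion

The self-regularization of the KLMS comes from one feature of the algorithm: the cross terms in $\|\Omega_N\|^2$ are the filter's own predictions, weighted by its errors. Substituting $y_i-e_i$ for each prediction gives (6), and one use of the Cauchy–Schwarz inequality finishes the proof.

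Treating the weight and the errors together is also what makes the result sharp. In Section V-B the errors are large, but their contributions to the weight cancel, and a separate error bound cannot register this.

The qualitative conclusion of [1] stands. With finite data and a stable step size, the KLMS is well posed without a penalty term. Its quantitative statement (1) should be replaced by (5) or (8).

## Appendix I

*Proof of Proposition 4.1:* Theorem 3.1 is the upper bound. For the lower bound we use Gaussian kernels, whose feature vectors have unit norm, and set $\eta=\mu$.

If $s=\mu$, take $N=1$, $\Omega^o=2\eta\Phi_1$ and $v_1=1$. Then $\|\Omega_1\|^2=\eta^2(2\eta+1)^2$ and $sB=2\eta^2(2\eta+1)$. Their ratio is $\eta+\frac12=C(\mu,\mu)$.

Now let $q=s/\mu>1$. Fix an integer $m>q$ and let $N\ge m$. For $0<\rho<1$, the inputs $u_i=i/N$ and the kernel parameter $a=N^2\log(1/\rho)$ give $G_{ij}=\rho^{(i-j)^2}$. As $\rho$ goes from 0 to 1, $\sigma_1$ goes continuously from 1 to $N$. Choose $\rho$ so that $\sigma_1=q$. The data then have exactly the parameters $(s,\mu)$.

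Testing $G$ on the indicator of the first $m$ coordinates gives $q\ge m\rho^{m^2}$. Hence $\rho\le\bar\rho:=(q/m)^{1/m^2}<1$ for every $N$. Define

$$t_i=\sum_{k\ge i}\rho^{k^2}\le\frac{\bar\rho^{\,i}}{1-\bar\rho}.$$

Both $\sum_it_i$ and $\sum_it_i^2$ are bounded independently of $N$. Below, $\vec1$ is the all-ones vector, and $O(1)$ in a vector equation denotes a vector whose Euclidean norm is bounded independently of $N$.

The $i$th row sum of $G$ is $1+2t_1-t_i-t_{N+1-i}$. The largest eigenvalue of a symmetric nonnegative matrix lies between its average and largest row sums. Therefore

$$q=1+2t_1+O(1/N),\qquad\eta G\vec1=s\vec1+O(1).\tag{12}$$

Choose the outputs $y_i=1+\eta\sum_{j<i}G_{ij}=1+\eta(t_1-t_i)$. By induction in (2), $\vec e=\vec1$. By (3) and (12),

$$\vec y=\frac{s+2-\mu}2\,\vec1+O(1),\qquad\|\Omega_N\|^2=\eta sN+O(\sqrt N).$$

Finally, put $\beta=(s+2-\mu)/(2s+1)$ and $\Omega^o=\beta\Omega_N$, and let (4) define the noise. Then

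$$\vec v=\vec y-\beta\eta G\vec1=\frac\beta2\vec1+O(1),\qquad B=\beta^2\eta\,(s+\tfrac12)N+O(\sqrt N).$$

As $N\to\infty$,

$$\frac{\|\Omega_N\|^2}{sB}\longrightarrow\frac1{\beta^2(s+\frac12)}=C(s,\mu).$$

∎
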